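\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\MI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf When can a multivariate linear regression be bootstrapped?}

\vspace{.1in}
{\large A necessary and sufficient condition in the Mallows metric}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The residual bootstrap is known to estimate the law of a least squares coefficient matrix consistently in the Mallows metric when the numbers of predictors and responses, $p$ and $r$, are fixed. We let both vary with the sample size $n$, and measure Mallows distance relative to the root mean squared error of the estimator. For arbitrary designs, and arbitrarily dependent responses obeying a fourth moment bound, we prove that the residual bootstrap is uniformly consistent if and only if $p/n\to0$ and a Lindeberg-type condition on the hat matrix holds. When the latter condition fails, no method is uniformly consistent. In a balanced one-way layout the condition is $pr=o\{n\log(1+p)\}$. The residual bootstrap can therefore succeed with more coefficients than cases, in a range where the normal approximation and case resampling both fail.
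\end{abstract}

\section{Introduction}

A multivariate linear regression links $r$ responses to $p$ predictors through an $r\times p$ coefficient matrix. One bootstraps the responses together in order to learn the joint sampling distribution of all the estimated coefficients. In imaging and genomics this is done with very many responses, although the supporting theory holds $r$ fixed (Davenport et al., 2022). This article asks how many responses the bootstrap can handle, and whether another method could handle more.

Freedman (1981) justified the residual bootstrap for one response, using the theory of the Mallows metric in Bickel and Freedman (1981). Eck (2018) proved the extension to any fixed $r$. Both arguments bound the error of the bootstrap by the Mallows distance between the error law and the empirical law of the residuals. That distance suffers from the curse of dimensionality. For standard normal errors, it is negligible relative to the size of the errors only if $r=o(\log n)$.

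Other work lets the dimensions grow. Bickel and Freedman (1983), Lopes (2014), and El Karoui and Purdom (2018) treat many predictors and one response. Normal and bootstrap approximations are available for special classes of sets, such as balls (Fang and Koike, 2020) and rectangles (Chernozhukov et al., 2026; Lopes and Masini, 2026). For the whole joint law, the closest results are the central limit theorems in the Mallows metric of Zhai (2018), Eldan et al.\ (2020), and Bonis (2020). These need the dimension, which here is $pr$, to be $o(n)$.

We find the exact boundary for the whole joint law, for every sequence of designs. Roughly, a case with leverage $h_i$ that resembles $N_i$ cases of the design can support $o\{h_i^{-1}\log(1+n/N_i)\}$ response dimensions and no more. Inside this boundary the residual bootstrap is consistent, provided that $p/n\to0$. Outside it, no estimator of the sampling distribution is uniformly consistent. In part of the consistent range the error law cannot be estimated and the coefficient matrix need not be approximately normal, so neither classical explanation of the bootstrap applies. Our proof rests on a different fact: a slightly blurred bootstrap replicate does not reveal which residual was assigned to which part of the design.

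\section{Bootstrap for the multivariate linear regression model with many responses}

Consider the model
\begin{equation}\label{model}
Y_i=\beta X_i+\varepsilon_i,\quad (i=1,\dots,n),
\end{equation}
where $\beta\in\R^{r\times p}$, and the $\varepsilon_i\in\R^r$ are independent with common law $F$, mean zero and covariance $\Sigma$. The design matrix $\X$ has rows $X_i^T$ and rank $p<n$. The least squares estimator is $\hat\beta$. All of these objects may depend on $n$.

The target is $\beta\Gamma$, where $\Gamma\in\R^{p\times q}$ is a given matrix of rank $q$. The choice $\Gamma=I_p$ gives the entire coefficient matrix. Put $D=\Gamma\{\Gamma^T(\X^T\X)^{-1}\Gamma\}^{-1/2}$ and $U=\X(\X^T\X)^{-1}D$, and let $u_i^T$ be the rows of $U$. Then $U^TU=I_q$, and the standardized estimation error is
\[
S=(\hat\beta-\beta)D=\sum_{i=1}^n\varepsilon_iu_i^T,\qquad E\|S\|^2=q\tr\Sigma .
\]
Here $\|\cdot\|$ is the Euclidean or Frobenius norm. Let $H=UU^T$ and $h_i=H_{ii}$, so that $\sum_ih_i=q$. When $\Gamma=I_p$, these are the hat matrix and the leverages.

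For a law $G$ on $\R^r$ with finite variance, let $\Psi_n(G)$ be the law of $\sum_i(\xi_i-E\xi_i)u_i^T$, where the $\xi_i$ are independent with law $G$. The aim is to estimate $\Psi_n(F)$ in the Mallows metric
\[
d_2(\mu,\nu)=\inf_{V\sim\mu,\,V'\sim\nu}\bigl(E\|V-V'\|^2\bigr)^{1/2}.
\]

We allow for prior knowledge about the eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of $\Sigma$. Fix any nonincreasing sequence $\varphi_n(k)\in[0,1]$, $k=0,1,\dots$, with $\varphi_n(0)=1$ and $\varphi_n(r)=0$, and write $\varphi_n(x)=\varphi_n(\lfloor x\rfloor)$. For $M\ge1$, let $\Fc_n(M)$ be the class of mean zero laws on $\R^r$ with $0<\tr\Sigma<\infty$ and
\[
E\|\varepsilon_1\|^4\le M(\tr\Sigma)^2,\qquad \sum_{j>k}\lambda_j\le\varphi_n(k)\tr\Sigma\quad(k\ge0).
\]
The choice $\varphi_n(k)=1(k<r)$ makes the second requirement vacuous. We call this the \emph{unrestricted case}.

The risk of an estimator $\widehat\Psi$ of the sampling distribution is
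\[
\Risk_n(\widehat\Psi,M)=\sup_{\beta}\ \sup_{F\in\Fc_n(M)}\frac{E\,d_2^2\{\widehat\Psi,\Psi_n(F)\}}{q\tr\Sigma}.
\]
We call $\widehat\Psi$ \emph{uniformly consistent} if $\Risk_n(\widehat\Psi,M)\to0$ for every fixed $M$. The denominator makes the criterion scale free. It is constant when $q$ and $F$ are fixed, as they are in Freedman (1981) and Eck (2018).

\subsection{Fixed design}

The procedure under study is the ordinary residual bootstrap.

\begin{center}{\bf Algorithm 1.} One residual bootstrap replicate.\end{center}
\begin{itemize}
\item[Step 1.] Compute the residuals $Y_i-\hat\beta X_i$ and subtract their mean.
\item[Step 2.] Draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ from them with replacement, and put $Y_i^*=\hat\beta X_i+\varepsilon_i^*$.
\item[Step 3.] Refit to obtain $\hat\beta^*$, and return $S^*=(\hat\beta^*-\hat\beta)D$.
\end{itemize}
The conditional law of $S^*$ is $\Psi_n^*=\Psi_n(\widetilde F_n)$, where $\widetilde F_n$ is the empirical law of the residuals.

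For $0<\delta\le1/2$, call cases $i$ and $k$ \emph{neighbors}, written $i\sim k$, if
\[
H_{ik}\ge\delta(h_i+h_k).
\]
This relation is symmetric and reflexive. Let $N_i$ be the number of neighbors of $i$, and define
\[
\ell_i=\log\Bigl(1+\frac n{N_i}\Bigr),\qquad
\Lambda_n(\delta)=\frac1q\sum_{i:\,h_i>0}h_i\,\varphi_n\Bigl(\frac{\delta\ell_i}{h_i}\Bigr).
\]
Note that $N_i$ and $\ell_i$ depend on $\delta$. Our condition is
\begin{equation}\label{L}
\Lambda_n(\delta)\to0\quad\text{for every }\delta\in(0,1/2].
\end{equation}
In the unrestricted case it has the Lindeberg form
\[
\frac1q\sum_{i=1}^nh_i\,1\bigl\{rh_i>\delta\log(1+n/N_i)\bigr\}\to0\quad\text{for every }\delta\in(0,1/2].
\]

\begin{thm}\label{main}
Let $p$, $q$, $r$, $\X$, $\Gamma$ and $\varphi_n$ depend on $n$ in any way. Then
\begin{itemize}
\item[a)] the residual bootstrap is uniformly consistent if and only if $p/n\to0$ and \eqref{L} holds, and
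\item[b)] if \eqref{L} fails, then no estimator of $\Psi_n(F)$ is uniformly consistent, even if $\beta$ is known.
\end{itemize}
In particular, when $p/n\to0$, the residual bootstrap is uniformly consistent whenever any method is.
\end{thm}

Theorem~\ref{main} follows from two finite sample bounds.

\begin{thm}\label{finite}
For every design and every $\varphi_n$, the following hold.
\begin{itemize}
\item[a)] There is an absolute constant $C$ such that, for $M\ge1$ and $1/n\le\delta\le1/2$,
\[
\Risk_n(\Psi_n^*,M)\le C\bigl\{M\delta^{1/13}+\Lambda_n(\delta)+p/n\bigr\}.
\]
\item[b)] For each $\delta\in(0,1/2]$ there are positive constants $M_\delta,c_\delta,n_\delta$, depending only on $\delta$, such that if $n\ge n_\delta$ and $\Lambda_n(\delta)\ge3\delta$, then every estimator has $\Risk_n(\widehat\Psi,M_\delta)\ge c_\delta$. This remains true when $\beta=0$ is known.
\end{itemize}
\end{thm}

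The proofs are in the theoretical details section. We have not tried to optimize the exponent $1/13$.

A Mallows bound controls all Lipschitz statistics at once. Suppose that $\Risk_n(\Psi_n^*,M)\le\zeta^4$ and $F\in\Fc_n(M)$. Let $f$ be any $1$-Lipschitz function of an $r\times q$ matrix, and let $\hat c$ be the bootstrap $(1-\alpha)$ quantile of $f(S^*)$. Then
\[
P\bigl\{f(S)\le\hat c+\zeta(q\tr\Sigma)^{1/2}\bigr\}\ge1-\alpha-2\zeta .
\]
Indeed, the squared Mallows distance is at most $\zeta^3q\tr\Sigma$ with probability at least $1-\zeta$. On that event, the displayed cutoff is at least the $(1-\alpha-\zeta)$ quantile of $f(S)$. We make no claim about exact coverage for statistics that fluctuate on a scale much smaller than $(q\tr\Sigma)^{1/2}$.

\subsection{Random design and case resampling}

If the design is random and independent of the errors, Theorem~\ref{finite} applies conditionally on $\X$. The next result evaluates the boundary for normal predictors. It also shows that case resampling, the second algorithm of Eck (2018), cannot go beyond $pr=o(n)$.

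\begin{thm}\label{random}
Take $\Gamma=I_p$ in the unrestricted case, and compute risks conditionally on $\X$.
\begin{itemize}
\item[a)] Let the $X_i$ be independent $N(0,\Sigma_X)$ vectors with $\Sigma_X>0$, and let $p/n\to0$. Then $\Risk_n(\Psi_n^*,M)\to_p0$ for every $M$ if and only if $pr=o\{n\min(p,\log n)\}$.
\item[b)] For any design and $F=N(0,I_r)$, a law $\widehat\Psi$ with at most $e^K$ atoms satisfies
\[
d_2^2\{\widehat\Psi,\Psi_n(F)\}\ge pr\,e^{-2K/(pr)} .
\]
Hence case resampling and the wild bootstrap with two-point multipliers are inconsistent unless $pr=o(n)$, even for normal errors.
\end{itemize}
\end{thm}

\section{Examples}

Three elementary facts are used here and in the proofs. Let $h_i>0$. Since $H_{ik}^2\le h_ih_k$,
\begin{equation}\label{comparable}
\delta^2h_i\le h_k\le\delta^{-2}h_i\quad\text{whenever }i\sim k.
\end{equation}
Since $\sum_kH_{ik}^2=h_i$, we have $1\le N_i\le\min\{n,1/(\delta^2h_i)\}$, and so
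\begin{equation}\label{ell}
\max\{\log2,\ \log(1+\delta^2nh_i)\}\le\ell_i\le\log(1+n).
\end{equation}
Concavity of the logarithm and $h_i\le1$ then give
\begin{equation}\label{ratio}
\ell_i/h_i\ge\log(1+\delta^2n).
\end{equation}
We assume $p/n\to0$ throughout this section.

\subsection{One-way layout}

Take $p$ groups of size $n/p$, with the group means as coefficients and $\Gamma=I_p$. Then $h_i=p/n$ and $N_i=n/p$ for every $\delta$. In the unrestricted case, \eqref{L} becomes
\begin{equation}\label{oneway}
pr=o\{n\log(1+p)\}.
\end{equation}
By \eqref{ell}, this condition is also sufficient for every design with $\max_ih_i=O(p/n)$.

For the bootstrap in this layout, \eqref{oneway} is necessary even with normal errors. A replicate depends only on the multiset of residuals drawn for each group. Thus $\Psi_n^*$ has at most $\{e(1+p)\}^n$ atoms, and Theorem~\ref{random}b) applies.

The normal approximation fails sooner. Let the errors be uniform on the $2r$ signed coordinate vectors of length $r^{1/2}$. Then $S$ has identity covariance, and its entries lie in $(pr/n)^{1/2}\mathbb Z$. Its squared distance from the matching normal law is therefore of order $pr$ whenever $pr/n$ is bounded away from zero.

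For a concrete case, take $p\asymp n^{1/2}$ and $r\asymp(n\log n)^{1/2}$. There are then more coefficients than cases. The residual bootstrap is uniformly consistent, while the normal approximation, case resampling and two-point wild bootstraps are not.

\subsection{General designs}

Suppose that $r\le n^{1-c}$ for a fixed $c>0$, in the unrestricted case. Then, for every design, \eqref{L} is equivalent to a condition on the leverages alone:
\[
\frac1q\sum_{i=1}^nh_i\,1(rh_i>\delta\log n)\to0\quad\text{for every }\delta>0.
\]
One direction follows from $\ell_i\le\log(1+n)$. For the other, $rh_i>\delta\ell_i$ implies $nh_i\ge n^c\delta\log2$, and then \eqref{ell} gives $\ell_i\ge(c/2)\log n$ for large $n$.

For larger $r$ the off-diagonal entries of $H$ matter. When $p\asymp\log n$, a one-way layout and a normal design have essentially the same leverages. The former permits only $r=o(n\log\log n/\log n)$, while the latter permits $r=o(n)$.

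\subsection{Decaying spectrum}

Suppose that $\varphi_n(k)\le\varphi(k)$ for a fixed sequence $\varphi(k)\to0$, as is natural for discretized curves or images. Then \eqref{ratio} shows that \eqref{L} holds for every design, however large $r$ is.

For a general $\varphi_n$ in the one-way layout, \eqref{L} says that the leading $o\{n\log(1+p)/p\}$ principal components must carry all but a vanishing fraction of the error variance.

\section{Theoretical details}

Write $h(B)=\sum_{i\in B}h_i$, and let $\MI$ denote mutual information. The letter $C$ denotes absolute constants. We use the following standard facts.

\begin{itemize}
\item[(F1)] The function $d_2^2$ is convex in each argument. Centering two laws does not increase their distance. For two sums of independent centered vectors, $d_2^2$ is at most the sum of its termwise values (Bickel and Freedman, 1981, Section 8). In particular,
\begin{equation}\label{contract}
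d_2^2\{\Psi_n(G),\Psi_n(G')\}\le q\,d_2^2(G,G').
\end{equation}
This is the inequality behind Freedman (1981) and Eck (2018, Theorem 3).

\item[(F2)] Let $(W_t)_{0\le t\le1}$ be a Euclidean process with $E\|W_0\|^2<\infty$, whose paths are Lipschitz with a nonrandom constant. Then
\[
d_2^2(\text{law of }W_0,\ \text{law of }W_1)\le\int_0^1E\bigl\|E(\dot W_t\mid W_t)\bigr\|^2dt .
\]
The laws solve the continuity equation with velocity $E(\dot W_t\mid W_t=\cdot)$, so this is the bound of Benamou and Brenier (2000). See Ambrosio et al.\ (2008, Theorem 8.3.1).

\item[(F3)] If $V''$ is independent of $V$ and distributed as $V'$, then for bounded $f$,
\[
Ef(V,V')\le\MI(V;V')+\log Ee^{f(V,V'')}.
\]
This is the Donsker--Varadhan inequality.
\end{itemize}

Smoothing followed by (F2) has been used for empirical measures by Ambrosio et al.\ (2019). The principle that a random codebook reproduces an output law when the output carries too little information to identify the codeword is that of channel resolvability (Han and Verd\'u, 1993). The difficulty here is that all cases draw from the same $n$ residuals. We handle it by moving those $n$ points along random paths whose velocities are symmetric.

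\subsection{Fixed design: the upper bound}

Fix $F\in\Fc_n(M)$ and $\delta$. After rescaling and restricting to the range of $\Sigma$, we may assume that $\tr\Sigma=1$ and $\Sigma>0$.

For $h_i>0$, let $P_i$ be the projection onto the leading $\lfloor\delta\ell_i/h_i\rfloor$ vectors of a fixed ordered eigenbasis of $\Sigma$. It is the identity if that number exceeds the dimension. Define linear maps
\[
A_ix=P_ix\,u_i^T,\qquad\text{so that}\quad \|A_ix\|^2\le h_i\|x\|^2 .
\]

Let $B$ be a set of $b\le n/2$ cases of positive leverage. Let $\pi$ be a uniformly random injection of $B$ into $\{1,\dots,n\}$, and let $Z$ be an independent $r\times q$ matrix of independent standard normal entries. The first lemma bounds what a blurred replicate reveals about $\pi$.

\begin{lem}\label{overlap}
Let $x=(x_1,\dots,x_n)$ be independent of $(\pi,Z)$, with $Ex_jx_j^T\le\Sigma$ for every $j$. For $\sigma>0$, put
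\[
W=\sum_{i\in B}A_ix_{\pi(i)}+\sigma\Sigma^{1/2}Z,\qquad p_{ij}=P\{\pi(i)=j\mid x,W\}.
\]
Then
\[
E\sum_{i,k\in B}(H_{ik})_+\sum_{j=1}^np_{ij}p_{kj}\le h(B)\,\Delta,\qquad\text{where}\quad
\Delta=2\delta+\frac{\delta}{\sigma^2}+5\Bigl(\frac bn\Bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\pi'$ be a conditionally independent copy of $\pi$ given $(x,W)$. Then
\[
E\sum_jp_{ij}p_{kj}=P\{\pi(i)=\pi'(k)\}.
\]
This is symmetric in $i$ and $k$, and for fixed $i$ these events are disjoint. Also,
\[
(H_{ik})_+\le(h_i+h_k)\{\delta+\tfrac12\,1(i\sim k)\}.
\]
The quantity to be bounded is therefore at most $\sum_{i\in B}h_i\{2\delta+P(\mathcal E_i)\}$, where $\mathcal E_i$ is the event that $\pi(i)=\pi'(k)$ for some neighbor $k\in B$ of $i$.

Let $\pi_{-i}$ be the restriction of $\pi$ to $B\setminus\{i\}$. By data processing and the chain rule,
\[
\MI\{\pi(i);\pi'\}\le\MI\{\pi(i);\pi_{-i},x\}+\MI\{\pi(i);W\mid\pi_{-i},x\}.
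\]
The first term equals $\log\{n/(n-b+1)\}$, which is at most $2b/n$. The second is at most the mean Kullback--Leibler divergence of the law of $W$ given $(\pi,x)$ from the same normal law with the summand $A_ix_{\pi(i)}$ removed. That mean is
\[
\frac{h_iE\|\Sigma^{-1/2}P_ix_{\pi(i)}\|^2}{2\sigma^2}\le\frac{h_i\tr P_i}{2\sigma^2}\le\frac{\delta\ell_i}{2\sigma^2}.
\]

Let $\nu=n^{-1}|\{k\in B:k\sim i\}|$, so that $0<\nu\le\min(N_i,b)/n$. If $\pi(i)$ and $\pi'$ were independent, $\mathcal E_i$ would have probability $\nu$. Apply (F3) to $\lambda$ times the indicator of $\mathcal E_i$, with $\lambda=\log(1+\nu^{-1/2})$. This gives
\[
\lambda P(\mathcal E_i)\le\frac{2b}n+\frac{\delta\ell_i}{2\sigma^2}+\nu^{1/2}.
\]
Since $\lambda\ge\max(\ell_i/2,\log2)$, we obtain $P(\mathcal E_i)\le\delta/\sigma^2+5(b/n)^{1/2}$.
\end{proof}

Let $\Psi_B(G)$ be the law of $\sum_{i\in B}A_i(\xi_i-E\xi_i)$, where the $\xi_i$ are independent with law $G$.

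\begin{lem}\label{block}
Let $x_1,\dots,x_n$ be independent with a mean zero law $G$, and let $G_n$ be their empirical law. Suppose that $\|x_j\|\le R$ and $Ex_jx_j^T\le\Sigma$. Then, for all $\sigma>0$ and $0<\tau\le1$,
\[
E\,d_2^2\{\Psi_B(G_n),\Psi_B(G)\}\le C\Bigl\{q\sigma^2+h(B)\Bigl(\frac bn+\tau+\frac{R^2\Delta}{\tau^2}\Bigr)\Bigr\}.
\]
\end{lem}

\begin{proof}
For fixed $x$, let $\mu_x$ be the law of $\sum_{i\in B}A_ix_{\pi(i)}$. Let $\bar\mu_x$ be the law of $\sum_{i\in B}A_ix_{L_i}$, where the labels $L_i$ are independent and uniform on $\{1,\dots,n\}$. The centered version of $\bar\mu_x$ is $\Psi_B(G_n)$. By (F1), it suffices to bound the distance from $\bar\mu_x$ to $\Psi_B(G)$.

\emph{Step 1: removing ties.} Keep the first occurrence of each label. Replace the later occurrences by distinct labels chosen uniformly from those not drawn. By symmetry the result is a uniform injection.

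Let $c_i$ be the number of $k\in B\setminus\{i\}$ with $L_k=L_i$. Among the cases sharing the label of $i$, exactly $c_i$ are relabeled. The $x_j$ are independent and centered, with $E\|x_j\|^2\le1$. By the Cauchy--Schwarz inequality, the mean squared change in the sum, given all labels, is at most $2\sum_{i\in B}h_ic_i$. Since $Ec_i\le b/n$,
\[
E\,d_2^2(\bar\mu_x,\mu_x)\le2h(B)b/n .
\]

\emph{Step 2: a second sample.} Let $x'$ be an independent copy of $x$. Since $\pi$ is injective, $\Psi_B(G)$ is the mixture $E\mu_{x'}$. Convexity gives
\[
E\,d_2^2\{\mu_x,\Psi_B(G)\}\le E\,d_2^2(\mu_x,\mu_{x'}).
\]

\emph{Step 3: a random path between the samples.} Let $\theta_1,\dots,\theta_n$ be independent, uniform on $[-\tau,1+\tau]$, and independent of everything else. With $\psi(s)=\min(s_+,1)$, put
\[
x_j(t)=\psi\Bigl(\frac{\theta_j-t}\tau\Bigr)x_j+\psi\Bigl(\frac{t-\theta_j}\tau\Bigr)x_j',\qquad0\le t\le1 .
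\]
Thus the $j$th point shrinks to the origin just before time $\theta_j$ and then grows into $x_j'$.

The vectors $x_j(0)-x_j$ are independent and centered, and they vanish unless $\theta_j<\tau$. Their mean squared norm is at most $4\tau$. The same argument applies at $t=1$, so
\[
E\,d_2^2(\mu_x,\mu_{x(0)})\le4\tau h(B),\qquad E\,d_2^2(\mu_{x'},\mu_{x(1)})\le4\tau h(B).
\]

Fix $t\in[0,1]$. We have $\|\dot x_j(t)\|\le R/\tau$, and almost surely $\dot x_j(t)=0$ unless $|\theta_j-t|<\tau$. On that event the map
\[
(x_j,x_j',\theta_j)\mapsto(x_j',x_j,2t-\theta_j)
\]
preserves the distribution, fixes $x_j(t)$, and reverses $\dot x_j(t)$. Hence, given $x(t)$, the velocities $\dot x_j(t)$ have mean zero. They are also conditionally independent of each other and of $(\pi,Z)$.

\emph{Step 4: the length of the path.} Put
\[
W_t=\sum_{i\in B}A_ix_{\pi(i)}(t)+\sigma\Sigma^{1/2}Z .
\]
Given $(x,x',\theta)$, the law of $W_t$ is within squared distance $q\sigma^2$ of $\mu_{x(t)}$. We apply (F2) conditionally on $(x,x',\theta)$.

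The conditional law of $\pi$ given $(x,x',\theta,W_t)$ depends only on $(x(t),W_t)$. Let $p_{ij}$ be as in Lemma~\ref{overlap} for this pair. The velocity in (F2) is then
\[
v_t=\sum_{j=1}^n\sum_{i\in B}p_{ij}A_i\dot x_j(t).
\]
By Step 3, the terms for different $j$ are orthogonal in $L^2$. The projections $P_i$ are nested, so $0\le\langle P_iy,P_ky\rangle\le\|y\|^2$ for every $y$. Therefore
\[
E\|v_t\|^2=E\sum_j\sum_{i,k\in B}p_{ij}p_{kj}H_{ik}\langle P_i\dot x_j(t),P_k\dot x_j(t)\rangle
\le\frac{R^2}{\tau^2}\,h(B)\Delta .
\]
The last step is Lemma~\ref{overlap}, which applies because $Ex_j(t)x_j(t)^T\le\Sigma$. Now (F2) and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}a)]
Put $\omega=\delta^{1/13}$. The independent coupling shows that the risk is at most $2$, so we may assume $\omega\le1/2$. We make three reductions.

First, let $F_n$ be the empirical law of the errors. The error matrix minus the residual matrix is the projection of the error matrix onto the column space of $\X$. Hence $E\,d_2^2(\widetilde F_n,F_n)\le p/n$, as in Eck (2018, Lemma 1).

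Second, let $x_j$ be $\varepsilon_j1(\|\varepsilon_j\|^2\le1/\omega)$ minus its mean. Denote the law of the $x_j$ by $G$ and their empirical law by $G_n$. Then
\[
\|x_j\|^2\le4/\omega,\qquad Ex_jx_j^T\le\Sigma,\qquad E\|\varepsilon_j-x_j\|^2\le M\omega .
\]
By \eqref{contract}, replacing $(\widetilde F_n,F)$ by $(G_n,G)$ costs at most $Cq(p/n+M\omega)$ in mean squared distance.

Third, replace each summand $\xi_iu_i^T$ by $A_i\xi_i$. For $G$, and in expectation for $G_n$, this costs at most
\[
\sum_ih_i\tr\{(I-P_i)\Sigma\}\le q\Lambda_n(\delta).
\]

Now $\omega^8n\ge\delta n\ge1$, so the cases of positive leverage can be split into at most $3\omega^{-8}$ blocks, each of size at most $\omega^8n$. By (F1), the remaining squared distance is at most the sum of the squared distances for the blocks. Apply Lemma~\ref{block} with $R^2=4/\omega$, $\tau=\omega$ and $\sigma^2=\omega^9$. Then $\Delta\le8\omega^4$, and the sum over blocks is at most
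\[
C\bigl\{3\omega^{-8}q\omega^9+q(\omega^8+\omega+32\omega)\bigr\}\le37Cq\omega .
\]
Combine these bounds by the triangle inequality and divide by $q$.
\end{proof}

\subsection{Fixed design: the lower bound}

Assume that $\Lambda_n(\delta)\ge3\delta$. Throughout this subsection, $n$ exceeds a threshold depending only on $\delta$.

Let $d<r$ be the largest integer with $\varphi_n(d)\ge\delta$. Let $J$ be the set of cases with $h_i>0$ and $\varphi_n(\delta\ell_i/h_i)\ge\delta$. Then $\Lambda_n(\delta)\le\delta+h(J)/q$, and $d+1>\delta\ell_i/h_i$ for $i\in J$. Together with \eqref{ell} and \eqref{ratio}, this gives
\begin{equation}\label{J}
h(J)\ge2\delta q,\qquad d-1\ge\frac\delta3\log n,\qquad dh_i\ge\frac{\delta\ell_i}2\ge\frac\delta3\quad(i\in J).
\end{equation}

We construct error laws with rare large values, most of which the sample never sees. Let $0<c\le1$ and $0<\eta\le c^2/8$ be constants, to be chosen as functions of $\delta$. Put $m=\lceil8\eta n/c^2\rceil$, so that
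\[
\eta n\le m\le\min(n,\,16\eta n/c^2).
\]
Let $g=(g_1,\dots,g_m)$ be independent uniform points on the unit sphere of $\R^d$. Let $F_g$ be the law of $sg_L$, where $L$ is uniform on $\{1,\dots,m\}$, and $s$ is independent of $L$ and equals $0,1,-1$ with probabilities $1-\eta,\eta/2,\eta/2$. We use the notation $\Psi_n$ for laws on $\R^d$ as well.

Let $g'$ be an independent copy of $g$. Given $(g,g')$, let $(S,S')$ be an optimal coupling of the finitely supported laws $\Psi_n(F_g)$ and $\Psi_n(F_{g'})$. On an extended probability space we may write
\[
S=\sum_{i=1}^ns_ig_{L_i}u_i^T,
\]
where the $(s_i,L_i)$ are independent copies of $(s,L)$, independent of $g$. The conditional law of $S'$ given $(g,g')$ depends only on $g'$. Hence $S'$, taken by itself, is also independent of $g$. Our goal is the inequality
\begin{equation}\label{sep}
E\|S-S'\|^2\ge c^2\eta q .
\end{equation}

\begin{lem}\label{reduce}
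If \eqref{sep} holds, then every estimator has $\Risk_n(\widehat\Psi,4/\eta)\ge\delta c^2/16$, even when $\beta=0$ is known.
\end{lem}

\begin{proof}
Let the first error coordinate be an independent fair sign times $\{\eta(1-\delta)/\delta\}^{1/2}$. Let the next $d$ coordinates have law $F_g$, and let any others vanish. Then $\tr\Sigma=\eta/\delta$, the rank of $\Sigma$ is at most $d+1$, and $\sum_{j>1}\lambda_j\le\delta\tr\Sigma$. Also $E\|\varepsilon_1\|^4\le(2+2/\eta)(\tr\Sigma)^2$. So this law belongs to $\Fc_n(4/\eta)$.

Write $\Risk$ for the risk of $\widehat\Psi$. Let $\widehat\Psi_0$ be the marginal of $\widehat\Psi$ on the $d$ responses governed by $F_g$. Generate the data from $g$. Then
\[
E\,d_2^2\{\widehat\Psi_0,\Psi_n(F_g)\}\le\Risk\eta q/\delta .
\]
Call a label \emph{seen} if it occurs in the data with $s\ne0$. Let $g''$ agree with $g$ at the seen labels and with $g'$ elsewhere. The data have the same joint law with $g''$ as with $g$, so the last display also holds for $g''$.

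The expected number of seen labels is at most $\eta n$, and $E\|g_j-g_j'\|^2=2$. By \eqref{contract},
\[
E\,d_2^2\{\Psi_n(F_{g''}),\Psi_n(F_{g'})\}\le2q\eta^2n/m\le c^2\eta q/4 .
\]
The triangle inequality and \eqref{sep} now give $c\le2(\Risk/\delta)^{1/2}+c/2$.
\end{proof}

The next lemma extracts from the design a part that resembles a one-way layout.

\begin{lem}\label{cluster}
Let $J'\subseteq J$ satisfy $h(J')\ge\delta q$. There are disjoint nonempty sets $B_a\subseteq J'$, with means $\bar u_a=|B_a|^{-1}\sum_{i\in B_a}u_i$, such that
\[
\sum_a|B_a|\,\|\bar u_a\|^2\ge2\delta^3q,\qquad\sum_a|B_a|\log\frac{en}{|B_a|}\le C_1dq,
\]
where $C_1$ depends only on $\delta$.
\end{lem}

\begin{proof}
Fix $\kappa>2\delta^{-3}$. As long as some case $k$ has at least $ne^{-\kappa dh_k}$ unassigned neighbors in $J'$, form a new set from those neighbors and call $k$ its pivot. Let $J_0$ be the part of $J'$ that remains unassigned at the end.

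Suppose that $i\in J$ and $k\sim i$. By \eqref{comparable} and \eqref{J},
\[
\frac{h_i}{N_i}\le\frac{h_k}{\delta^2n}\,e^{2dh_k/\delta^3},\qquad dh_k\ge\frac{\delta^3}3 .
\]
Each $k$ has fewer than $ne^{-\kappa dh_k}$ neighbors in $J_0$. Hence
\[
h(J_0)=\sum_k\ \sum_{i\in J_0,\ i\sim k}\frac{h_i}{N_i}\le\delta^{-2}q\,e^{-(\kappa\delta^3-2)/3}.
\]
Choose $\kappa=\kappa(\delta)$ so that this is at most $\delta q/2$. Then $\sum_ah(B_a)\ge\delta q/2$.

Let $B_a$ have pivot $k$ and average leverage $\bar h$. Then
\[
\langle\bar u_a,u_k\rangle\ge\delta(\bar h+h_k)\ge2\delta(\bar hh_k)^{1/2}.
\]
Thus $\|\bar u_a\|^2\ge4\delta^2\bar h$, which proves the first claim. For the second claim, sum over $a$ and $i\in B_a$ the bound
\[
\log(en/|B_a|)\le1+\kappa dh_k\le(3/\delta+\kappa/\delta^2)\,dh_i.\qedhere
\]
\end{proof}

We treat small and large leverages separately.

\begin{lem}\label{small}
There are $h_0,c,\eta>0$, depending only on $\delta$, such that \eqref{sep} holds if the cases of $J$ with $h_i\le h_0$ have total leverage at least $\delta q$.
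\end{lem}

\begin{proof}
Take $c=\delta^3$, and apply Lemma~\ref{cluster} to these cases. Put $w_i=\bar u_a$ for $i\in B_a$, and $w_i=0$ for all other cases. Let $\bar U$ have rows $w_i^T$. Then $\bar U$ is the product of an orthogonal projection of $\R^n$ with $U$. Consequently
\[
\bar U^T\bar U\le I_q,\qquad\langle U,\bar U\rangle=\|\bar U\|^2\ge2cq,\qquad\|w_i\|^2\le h_0 .
\]
Let $\Theta\in\R^{n\times m}$ have entries $s_i1(L_i=j)$, and let $\G\in\R^{m\times d}$ have rows $g_j^T$. These matrices are independent, and
\[
S=\G^T\Theta^TU,\qquad E\Theta\Theta^T=\eta I_n,\qquad E\G\G^T=I_m .
\]

Put $V=\Theta^T\bar U$. For $\rho>0$, obtain $\widetilde V$ from $V$ by setting all singular values above $\rho$ to zero. We test the coupling against $T=\G^T\widetilde V$, which has $E\|T\|^2\le\eta q$.

\emph{The matrix $T$ is correlated with $S$.} We have
\[
V^TV=\sum_is_i^2w_iw_i^T+\sum_{i<k}s_is_k1(L_i=L_k)(w_iw_k^T+w_kw_i^T).
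\]
The terms of the second sum are orthogonal in $L^2$ to each other and to the first sum. Using $m\ge\eta n$,
\[
E\|V^TV\|^2\le\eta^2q+\eta\sum_i\|w_i\|^4+\frac{2\eta^2}m\Bigl(\sum_i\|w_i\|^2\Bigr)^2\le\eta q(\eta+3h_0).
\]
Since $\|V-\widetilde V\|^2\le\rho^{-2}\|V^TV\|^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{corr}
E\langle S,T\rangle=E\langle\Theta^TU,\widetilde V\rangle\ge\eta q\bigl\{2c-\rho^{-1}(\eta+3h_0)^{1/2}\bigr\}.
\end{equation}

\emph{The matrix $\widetilde V$ has small entropy.} It is a function of the counts $|\{i\in B_a:L_i=j,\ s_i=s\}|$, where $s=\pm1$. For each $a$ there are $2m$ such counts, each with mean $\eta|B_a|/(2m)\le1$. A nonnegative integer variable with mean $\mu\le1$ has entropy at most $\mu\log(2e/\mu)$, by comparison with the geometric law. So the Shannon entropy satisfies
\[
\Ent(\widetilde V)\le\eta\sum_a|B_a|\log\frac{64en}{c^2|B_a|}\le C_2\eta dq,\qquad C_2=C_1\{1+\log(64/c^2)\}.
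\]
The constant $C_2$ does not depend on $\eta$, $\rho$ or $h_0$.

\emph{The matrix $T$ is nearly uncorrelated with $S'$.} We use the entropy bound on selection bias, as in Russo and Zou (2016). A uniform point on the sphere satisfies $Ee^{\langle y,g_j\rangle}\le e^{\|y\|^2/(2d)}$, and $S'$ is independent of $\G$. Therefore, for each fixed possible value $v$ of $\widetilde V$ and each $\lambda>0$,
\[
E\exp\Bigl\{\lambda\langle S',\G^Tv\rangle-\frac{\lambda^2\rho^2\|S'\|^2}{2d}\Bigr\}\le1 .
\]
Multiply by $P(\widetilde V=v)$ and sum over $v$. Inside the expectation, keep only the term $v=\widetilde V$, and apply Jensen's inequality. Since $E\|S'\|^2=\eta q$, this yields
\[
\lambda E\langle S',T\rangle\le\Ent(\widetilde V)+\lambda^2\rho^2\eta q/(2d).
\]
Optimizing over $\lambda$ gives
\begin{equation}\label{uncorr}
E\langle S',T\rangle\le\rho(2C_2)^{1/2}\eta q .
\end{equation}

Choose $\rho=c/(8C_2)^{1/2}$, and then $h_0=\eta=\min(c^2/8,\ \rho^2c^2/16)$. By \eqref{corr} and \eqref{uncorr}, $E\langle S-S',T\rangle\ge c\eta q$. Since $E\|T\|^2\le\eta q$, the Cauchy--Schwarz inequality gives \eqref{sep}.
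\end{proof}

\begin{lem}\label{large}
Let $h_0$ be as in Lemma~\ref{small}. There are new constants $c,\eta>0$, depending only on $\delta$, such that \eqref{sep} holds if the cases of $J$ with $h_i>h_0$ have total leverage at least $\delta q$.
\end{lem}

\begin{proof}
Put $\rho=e^{-6/\delta}/4$, $c^2=h_0\delta\rho^2/4$ and $\eta=c^2/8$. Let $\mathcal A=\{\pm g_1,\dots,\pm g_m\}$, and fix a case with $h_i>h_0$.

Given $g$, the vector $Su_i/h_i-s_ig_{L_i}$ is independent of $(s_i,L_i)$. Its mean squared norm is at most $\eta/h_i\le\rho^2/2$. Hence $Su_i/h_i$ lies within $\rho$ of $\mathcal A$ with probability at least $\eta/2$.

A ball of radius $2\rho$ meets the unit sphere inside a cap of chordal radius $4\rho$. By \eqref{J}, such a cap has uniform measure at most $(4\rho)^{d-1}\le n^{-2}$. Since $S'$ is independent of $g$, the vector $S'u_i/h_i$ lies within $2\rho$ of $\mathcal A$ with probability at most $2m/n^2$. For large $n$ this is at most $\eta/4$.

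It follows that $E\|(S-S')u_i\|^2\ge h_i^2\rho^2\eta/4$. Since $\sum_iu_iu_i^T=I_q$,
\[
E\|S-S'\|^2=\sum_iE\|(S-S')u_i\|^2\ge h_0\delta q\rho^2\eta/4=c^2\eta q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}b)]
Since $h(J)\ge2\delta q$, either Lemma~\ref{small} or Lemma~\ref{large} applies, and then Lemma~\ref{reduce} bounds the risk from below. Take $M_\delta$ to be the larger of the two values of $4/\eta$, and $c_\delta$ the smaller of the two values of $\delta c^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $p/n\to0$ and \eqref{L} holds, let $n\to\infty$ and then $\delta\to0$ in Theorem~\ref{finite}a). This gives uniform consistency of the bootstrap.

Suppose that \eqref{L} fails. Decreasing $\delta$ can only increase each $N_i$, and hence can only increase $\Lambda_n(\delta)$. So there is a $\delta$ with $\Lambda_n(\delta)\ge3\delta$ for infinitely many $n$. Theorem~\ref{finite}b) then proves part b), and with it the necessity of \eqref{L} in part a).

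Finally, the covariance $\widehat\Sigma$ of $\widetilde F_n$ satisfies $E\tr\widehat\Sigma\le(1-p/n)\tr\Sigma$. The Mallows distance between two laws is at least the difference of their root mean squared norms. Hence
\[
\Risk_n(\Psi_n^*,M)^{1/2}\ge1-(1-p/n)^{1/2},
\]
and $p/n\to0$ is necessary.
\end{proof}

\subsection{Random design and case resampling}

\begin{proof}[Proof of Theorem~\ref{random}]
We begin with sufficiency in part a). The matrix $H$ is a uniformly random projection of rank $p$. For each unit vector $y$, the variable $y^THy$ therefore has the $\mathrm{Beta}\{p/2,(n-p)/2\}$ law. Chi-square tail bounds give
\[
P\bigl(|y^THy-p/n|\ge\delta p/n\bigr)\le Ce^{-ap},
\]
where $a>0$ depends only on $\delta$.

Apply this with $y=(1,\pm1,0,\dots,0)^T/\sqrt2$. The two quadratic forms have sum $h_1+h_2$ and difference $2H_{12}$, so $P(1\sim2)\le2Ce^{-ap}$. Thus $N_1=O_p(1+ne^{-ap})$. Since also $\ell_1\ge\log2$, we obtain $\min(p,\log n)/\ell_1=O_p(1)$.

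Moreover $Eh_1^2\le3p^2/n^2$. The stated growth condition therefore gives $rh_1/\ell_1\to_p0$, and
\[
E\Lambda_n(\delta)=\frac npE\{h_11(rh_1>\delta\ell_1)\}\le\{3P(rh_1>\delta\ell_1)\}^{1/2}\to0 .
\]
Sufficiency now follows from Theorem~\ref{finite}a).

Necessity holds for every design. The cases with $h_i\ge p/(2n)$ carry at least half of the total leverage. So $\Lambda_n(\delta)\ge1/2$ whenever $pr>2\delta n\log(1+n)$, and Theorem~\ref{finite}b) shows that $pr=o(n\log n)$ is necessary.

Next, let each error be uniform on the unit sphere with probability $1/M$, and zero otherwise. The columns of every bootstrap replicate lie in the span of the errors, whose expected dimension is at most $n/M$. Since $\Sigma$ is a multiple of the identity, projecting onto the orthogonal complement of this span gives
\[
\Risk_n(\Psi_n^*,M)\ge1-n/(Mr).
\]
As $M$ is arbitrary, $r=o(n)$ is necessary. The two conditions together say that $pr=o\{n\min(p,\log n)\}$.

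Part b) is Shannon's rate--distortion bound (Cover and Thomas, 2006, Chapter 10). Here $S$ is standard normal in $pr$ dimensions. Couple it with any $V$ that takes at most $e^K$ values. The normal law maximizes differential entropy for a given second moment, so
\[
K\ge\MI(S;V)\ge\frac{pr}2\log\frac{pr}{E\|S-V\|^2},
\]
which is the stated inequality. A case resampling replicate is determined by the multiplicities of the cases. It has at most $\binom{2n-1}n\le4^n$ values, whether singular resamples are discarded or fitted with a fixed generalized inverse. A wild bootstrap replicate with two-point multipliers has at most $2^n$ values. In both cases $K\le n\log4$, and the conclusion follows.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.
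\item Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173, 433--477.
\item Benamou, J.-D. and Brenier, Y. (2000). A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.} 84, 375--393.
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9, 1196--1217.
\item Bickel, P. J. and Freedman, D. A. (1983). Bootstrapping regression models with many parameters. In \emph{A Festschrift for Erich L. Lehmann}, 28--48. Wadsworth.
\item Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 827--860.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
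\item Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\item Davenport, S., Thirion, B. and Neuvial, P. (2022). FDP control in multivariate linear models using the bootstrap. arXiv:2208.13724.
\item Eck, D. J. (2018). Bootstrapping for multivariate linear regression models. \emph{Statist. Probab. Lett.} 134, 141--149. arXiv:1704.07040.
\item Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2494--2524.
\item El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{J. Mach. Learn. Res.} 19. arXiv:1608.00696.
\item Fang, X. and Koike, Y. (2020). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.
\item Freedman, D. A. (1981). Bootstrapping regression models. \emph{Ann. Statist.} 9, 1218--1228.
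\item Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 752--772.
\item Lopes, M. E. (2014). A residual bootstrap for high-dimensional regression with near low-rank designs. \emph{Advances in Neural Information Processing Systems} 27. arXiv:1607.00743.
\item Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\item Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{Proceedings of AISTATS}, PMLR 51, 1232--1240.
\item Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 821--845.
\end{list}

\end{document}
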